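\documentclass[12pt,leqno]{amsart}
\usepackage{a4,amssymb,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\bs}{{\bar s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Vintage capital and stability for every revenue]{When is Optimal Investment with Vintage Capital stable for every revenue?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
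We study the Barucci--Gozzi model of optimal investment with vintage capital. The maximal age is finite, the discount rate is positive, and investment costs are strongly convex and additive over ages. Capital may or may not be constrained to be nonnegative. We ask which costs make the equilibrium point attract all optimal trajectories, whatever the revenue. In the class of concave nondecreasing revenues of the age distribution with Lipschitz gradient, global exponential stability for all revenues is equivalent to uniqueness of the equilibrium point for all revenues. Both are equivalent to the monotonicity of a stationary supply map. If monotonicity fails, periodic optimal trajectories occur already with a single output, for a suitable positive productivity and concave revenue. For linear-quadratic costs, and for a family of costs with power growth, monotonicity holds exactly when the maximal age does not exceed the first zero of the solution of a scalar Riccati equation. With irreversible investment at positive prices it fails for every maximal age.
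\end{abstract}
\maketitle

\begin{small}
\noindent{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49K20, 93D23, 91B62.
\end{small}

\section{Introduction}
Our subject is the long run behavior of a firm that owns machines of all ages $s\in[0,\bs]$ and can invest in both new and used ones. Following Barucci and Gozzi \cite{BG1,BG2}, its capital obeys
\begin{equation}\label{state}
\begin{cases}
\partial_t y(t,s)+\partial_s y(t,s)+\mu y(t,s)=u_1(t,s),& t>0,\ 0<s<\bs,\\
y(t,0)=u_0(t),\qquad y(0,s)=x(s),
\end{cases}
\end{equation}
and it chooses $u=(u_0,u_1)$ so as to maximize
\begin{equation}\label{profit}
\int_0^{\infty}e^{-\lambda t}\Big[F(y(t))-c_0(u_0(t))-\int_0^\bs c_1(s,u_1(t,s))\,ds\Big]dt .
\end{equation}
The standard revenue is $F(y)=R(\ip{\alpha}{y})$, a concave function of a single output, where $\alpha(s)$ is the productivity of a machine of age $s$. An \emph{equilibrium point} is an age distribution $x$ from which the optimal trajectory is constant.

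For costs $\beta u^2+qu$, Faggian \cite[Lemma 5.1]{Fa} showed that equilibrium points have the form $w_2+\eta w_1$, where $w_1,w_2$ are explicit, $w_1$ is linear in $\alpha$, and the number $\eta$ solves a scalar equation. Uniqueness follows there from the inequality
\begin{equation}\label{c1}
\ip{\alpha}{w_1}\ge0,
\end{equation}
which is evident because $\alpha\ge0$. Stability is left aside in that paper.

The data of the model fall into two groups. The \emph{technology} $(\bs,\mu,\lambda,c_0,c_1)$ determines what it costs to hold machines, and the revenue determines what they earn. We ask: \emph{for which technologies is the equilibrium point stable for every productivity and every revenue?} The stationary computation of \cite{Fa} turns out to contain the answer. For linear-quadratic costs, stability holds for all positive $\alpha$ and all $R$ if and only if \eqref{c1} remains true for all $\alpha$ \emph{of arbitrary sign}.

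In general, let $S\rho$ be the stationary age distribution chosen by a firm that earns the given rent $\rho(s)$ on each machine of age $s$. Assume that $\bs<\infty$, $\lambda>0$ and the costs are strongly convex (Assumptions \ref{ass}). Let $F$ range over the concave nondecreasing functions on $L^2(0,\bs)$ with Lipschitz gradient. Theorem \ref{main} states that the following properties are equivalent, with or without the constraint $y\ge0$:
\begin{itemize}
\item $S$ is a monotone operator on nonnegative rents;
\item every $F$ has at most one equilibrium point;
\item every $F$ has a globally exponentially stable equilibrium point;
\item no single-output revenue with positive productivity has a nonconstant periodic optimal trajectory.
\end{itemize}
For general linear-convex problems, uniqueness for all revenues does not imply stability (Remark \ref{finite}). It does so here because age and time advance together: a single vintage cannot distinguish a rent that oscillates in time from a stationary rent that oscillates in age. When $S$ is not monotone, its defect of monotonicity gives the optimal bound on the Lipschitz constant of $F'$ below which stability is guaranteed (Theorem \ref{stab}).

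In Section \ref{explicit} the criterion is made explicit. For linear-quadratic costs with constant $\beta_1$ it reads
\begin{equation}\label{intro}
\bs\le\int_0^{\beta_0/\beta_1}\frac{dz}{z^2-(\lambda+2\mu)z+\lambda^2/4},
\end{equation}
the right side being $+\infty$ when $2\beta_0\ge\beta_1(\sqrt{\lambda+\mu}-\sqrt\mu)^2$. So if the stock of used machines is cheap enough to adjust, no age profile of productivity and no degree of market power can produce cycles. The constraint $y\ge0$ does not move this threshold. By contrast, if investment is irreversible and machines have a positive price, the criterion fails for all $\bs$ and all $\lambda>0$.

The cycles we construct have short period and use a productivity with fine oscillations in age. We make no claim about their stability.

\subsection{Bibliographical notes}
The model was introduced, with linear revenue, in \cite{BG1,BG2}. Concave revenue is treated by Feichtinger, Hartl, Kort and Veliov \cite{FHKV} and, through Dynamic Programming, by Faggian and Gozzi \cite{FG}; see \cite{FFFG} for a recent survey. The closest works are \cite{Fa} and its sequel by Faggian, Gozzi and Kort \cite{FGK}. The first obtains a unique equilibrium point for a general revenue under a contraction condition. The second proves existence and uniqueness for single-output revenues and general convex costs, and gives two stability results for the abstract closed loop equation. Neither imposes the state constraint. We know of no earlier necessary and sufficient condition for global stability in this model.

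In finite dimension, sufficient conditions for stability under discounting are due to Cass and Shell \cite{CS}, Rockafellar \cite{Ro}, and Brock and Scheinkman \cite{BS}, while Benhabib and Nishimura \cite{BN} obtain optimal cycles. How far stationary information governs stability is the theme of Samuelson's correspondence principle, for which see Burmeister and Long \cite{BuL} and, for symmetric problems, Magill and Scheinkman \cite{MS}. Mitra \cite{Mi} characterizes global stability with one capital good. Oscillations in vintage models without investment in used machines are studied in \cite{BR,MRR}.

Several of our techniques are borrowed. Pairing differences of prices with differences of stocks is the method of \cite{CS,Ro,BS}. Theorem \ref{stab} follows the pattern of the passivity theorem of Zames \cite{Z} and of its converses \cite{KS}, and its last step is Datko's argument \cite{D}. Fitting the payoff to a prescribed dynamics is an idea of Boldrin and Montrucchio \cite{BM}, although here the costs are given and only $\alpha$ and $R$ can be chosen. The passage from a first-harmonic approximation to an exact cycle by a topological argument is in the spirit of Bergen and Franks \cite{BF}.

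\section{Preliminaries}
Let $H=L^2(0,\bs)$, with scalar product $\ip{\cdot}{\cdot}$, norm $|\cdot|$ and nonnegative cone $H_+$. Write $H^1=H^1(0,\bs)$ and $V=\{f\in H^1:f(\bs)=0\}$. The supremum norm is $|\cdot|_\infty$, a Lipschitz constant is $[\,\cdot\,]$, and $z^\pm=\max(\pm z,0)$. The letter $C$ denotes constants that may change from line to line.

Let $m$ be Lebesgue measure on $[0,\bs]$ plus a unit mass at $0$, so that $U=L^2(m)\cong\R\times H$. A control value $(u_0,u_1)$ is then one function $u\in U$ with $u(0)=u_0$. Likewise we put $c(0,\cdot)=c_0$ and $c(s,\cdot)=c_1(s,\cdot)$ for $s>0$. The following hypotheses are in force throughout.

\begin{ass}\label{ass}\
\begin{enumerate}
\item[1.] $0<\bs<\infty$, $\mu\ge0$, $\lambda>0$.
\item[2.] $c:[0,\bs]\times\R\to\R\cup\{+\infty\}$ is Borel. For some $\beta_*>0$ and all $s$, the function $u\mapsto c(s,u)-\beta_*u^2$ is convex and lower semicontinuous.
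\item[3.] $c(s,0)=0$ and $c(s,u)\ge q(s)u$, for some $q\in U$.
\item[4.] The state is required to stay in $X$, where $X=H$ (the \emph{free problem}) or $X=H_+$ (the \emph{constrained problem}).
\end{enumerate}
\end{ass}

It follows that $c(s,u)\ge q(s)u+\beta_*u^2$. The maximizer $\phi(s,p)$ of $u\mapsto pu-c(s,u)$ is nondecreasing and Lipschitz in $p$, uniformly in $s$, and $\phi(s,q(s))=0$.

\begin{defi}
$\cF$ is the set of concave $F\in C^1(H)$ such that $F'$ is Lipschitz and takes values in $H_+$. Its subset $\cF_1$ of \emph{single-output revenues} consists of the functions $R(\ip{\alpha}{\cdot})$, where $\alpha\in V$ is positive on $[0,\bs[$, and $R'$ is positive, bounded, nonincreasing and Lipschitz.
\end{defi}

Let $\cH$ and $\cU$ be the spaces of $H$-valued and $U$-valued functions on $]0,\infty[$ that are square integrable for $e^{-\lambda t}dt$. Their norms and scalar products are written $\|\cdot\|$ and $(\cdot,\cdot)$. For a function $v(t,s)$ we set
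\[
v^\tau(s)=v(\tau+s,s),
\]
its restriction to the vintage born at time $\tau$. Equation \eqref{state} is understood along characteristics: $(y^\tau)'+\mu y^\tau=u^\tau$, with $y^\tau(0)=u_0(\tau)$ if $\tau>0$ and $y^\tau(-\tau)=x(-\tau)$ if $-\bs<\tau<0$. For $u\in\cU$ this gives $y\in C([0,\infty[;H)$ and
\[
|y(t)|\le|x|+C\Big(\int_{(t-\bs)^+}^t|u(t')|_U^2\,dt'\Big)^{1/2}.
\]
In particular,
\begin{equation}\label{lin}
\|y\|^2+\sup_{t\ge0}e^{-\lambda t}|y(t)|^2\le C\|u\|^2\qquad\text{if }x=0 .
\end{equation}

Given $x\in X$, the admissible controls are the $u\in\cU$ for which $y(t)\in X$ at all times. They form a closed convex set containing $0$. For $F\in\cF$ the profit \eqref{profit} is upper semicontinuous and strongly concave on $\cU$, so there is a unique optimal control. We call $\Phi_tx$ the optimal trajectory. Tails of optimal controls are optimal, hence $\Phi_{t+t'}=\Phi_t\Phi_{t'}$.

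\begin{defi}
A point $\bar x\in X$ is an \emph{equilibrium point} if $\Phi_t\bar x=\bar x$ for all $t$. It is \emph{globally exponentially stable} if there are $M,\gamma>0$ with $|\Phi_tx-\bar x|\le Me^{-\gamma t}|x-\bar x|$ for all $x\in X$ and $t\ge0$. An \emph{optimal cycle} is a nonconstant periodic optimal trajectory.
\end{defi}

For $\rho\in\cH$, let $Y(x,\rho)$ be the optimal trajectory when $F(y(t))$ is replaced by the linear revenue $\ip{\rho(t)}{y(t)}$. We also use the truncated revenue $\chi_T(t)F(y(t))$, where $\chi_T$ is the indicator of $[0,T[$ and $T\le\infty$. In both cases existence and uniqueness follow as above. The revenue term is concave and differentiable on $\cH$, so a control is optimal exactly when it is optimal for the revenue linearized along its own trajectory:
\begin{equation}\label{opt}
y\text{ is optimal from }x\text{ for }\chi_TF\iff y=Y\big(x,\chi_TF'(y)\big).
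\end{equation}

\section{The problem of a single vintage}
For $u\in U$ and $\rho\in H$ define
\[
\cA u(s)=\int_{[0,s]}e^{-\mu(s-\sigma)}u(\sigma)\,m(d\sigma),\qquad
\cB\rho(s)=\int_s^\bs e^{-(\lambda+\mu)(\sigma-s)}\rho(\sigma)\,d\sigma .
\]
The operator $\cA$ is an isomorphism of $U$ onto $H^1$. If a vintage earns the rent $\rho(s)$ at age $s$, its profit discounted to its birth is
\begin{equation}\label{J}
\begin{split}
J(\rho,u)&=\int_0^\bs e^{-\lambda s}\rho\,\cA u\,ds-\int e^{-\lambda s}c(s,u)\,dm\\
&=\int e^{-\lambda s}\big[u\,\cB\rho-c(s,u)\big]\,dm .
\end{split}
\end{equation}
Let $\Pi(\rho)$ be the maximum of $J(\rho,\cdot)$ over $\{u\in U:\cA u\in X\}$, and let $u[\rho]$ be the unique maximizer. The \emph{supply map} is
\[
S\rho=\cA u[\rho].
\]
In the free problem \eqref{J} is maximized pointwise, so that
\begin{equation}\label{Sfree}
S\rho=\cA\,\phi(\cdot,\cB\rho(\cdot)).
\end{equation}
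With $g_0=-F$, the composition $S\circ F'$ is then the second of the two fixed point maps in \cite[Section 4]{Fa}.

\begin{lemma}\label{lemS}
For $\rho_1,\rho_2\in H$,
\begin{equation}\label{Slip}
|S\rho_1-S\rho_2|_{H^1}\le C|\cB(\rho_1-\rho_2)|_\infty\le C|\rho_1-\rho_2| .
\end{equation}
Moreover $\Pi\in C^1(H)$ and $\Pi'=WS$, where $W$ is multiplication by $e^{-\lambda s}$.
\end{lemma}

\begin{proof}
Let $u_i=u[\rho_i]$. Test each maximizer against the other and add. Strong concavity gives
\[
2\beta_*\int e^{-\lambda s}(u_1-u_2)^2dm\le\int e^{-\lambda s}(u_1-u_2)\,\cB(\rho_1-\rho_2)\,dm,
\]
whence \eqref{Slip}. The function $\Pi$ is a supremum of affine functions, and $WS\rho$ is a subgradient at $\rho$. This subgradient is continuous in $\rho$, so it is the gradient.
\end{proof}

Thus $S$ is always monotone for the \emph{discounted} scalar product. Stability will depend on the undiscounted one.

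\begin{lemma}\label{lemY}
Let $x,x_1,x_2\in X$ and $\rho,\rho_1,\rho_2\in\cH$.
\begin{enumerate}
\item[(i)] The difference $v=Y(x,\rho_1)-Y(x,\rho_2)$ satisfies
\[
\|v\|^2+\sup_{t\ge0}e^{-\lambda t}|v(t)|^2\le C(\rho_1-\rho_2,v).
\]
\item[(ii)] $Y(x,\rho)^\tau=S\rho^\tau$ for a.e.\ $\tau>0$.
\item[(iii)] Suppose $\rho(t,s)=P(t)\alpha(s)$, with $\alpha\in H$ and $P$ bounded and continuous on $\R$. Put $y(t,s)=(S\rho^{t-s})(s)$. Then $y=Y(y(0),\rho)$ for $t\ge0$.
\item[(iv)] $|Y(x_1,\rho)(t)-Y(x_2,\rho)(t)|\le|x_1-x_2|$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As in Lemma \ref{lemS}, the optimal controls satisfy $2\beta_*\|u_1-u_2\|^2\le(\rho_1-\rho_2,v)$. Apply \eqref{lin}.

(ii) The substitution $t=\tau+s$ turns the profit into $\int_{-\bs}^\infty e^{-\lambda\tau}J_\tau\,d\tau$. Here $J_\tau=J(\rho^\tau,u^\tau)$ for $\tau>0$, while for $\tau<0$ it is the profit of the vintage over the ages $s>-\tau$. The state constraint acts on each vintage separately. Replace $u^\tau$ by $u[\rho^\tau]$ for all $\tau>0$. The new control is admissible, because $u[\cdot]$ is Lipschitz, and its profit is not smaller. By uniqueness it is the optimal one.

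(iii) The function $y$ is the trajectory of the admissible control given by $u^\tau=u[\rho^\tau]$. For $\tau>0$ this control maximizes $J_\tau$. For $\tau<0$, take any admissible control from $y(0)$, restrict it to the vintage $\tau$, and let it be preceded by $u[\rho^\tau]$ on the ages $[0,-\tau]$. For a.e.\ $\tau$ the result is a competitor in \eqref{J}, so it cannot give a larger $J_\tau$. Now integrate in $\tau$.

(iv) Let $y_i=Y(x_i,\rho)$, with controls $u_i$. By (ii) the trajectories agree for $t>s$. On a vintage $\tau<0$, the function $w=e^{\mu t}(y_1-y_2)$ is absolutely continuous, with derivative $e^{\mu t}(u_1-u_2)$ and initial value $w_0=(x_1-x_2)(-\tau)$. Let $\tilde w$ be the projection of $w$ on the interval with endpoints $0$ and $w_0$. On these vintages replace $y_1,y_2$ by
\[
\tilde y_1=y_2+e^{-\mu t}\tilde w,\qquad \tilde y_2=y_1-e^{-\mu t}\tilde w .
\]
Each $\tilde y_i$ starts from $x_i$. It lies pointwise between $y_1$ and $y_2$, so it stays in $X$. Almost everywhere, the new controls are $(u_1,u_2)$ where $\tilde w=w$ and $(u_2,u_1)$ elsewhere. Since also $\tilde y_1+\tilde y_2=y_1+y_2$, the sum of the two profits is unchanged. Hence both $\tilde y_i$ are optimal, and $\tilde w=w$ by uniqueness. Therefore $|(y_1-y_2)(t,s)|\le|(x_1-x_2)(s-t)|$ for $t<s$.
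\end{proof}

\section{Equilibrium points and their stability}
\begin{lemma}\label{eq}
Let $F\in\cF$. A point $x\in X$ is an equilibrium point if and only if $x=S(F'(x))$.
\end{lemma}

\begin{proof}
By \eqref{opt}, $x$ is an equilibrium point exactly when $Y(x,F'(x))\equiv x$. Use Lemma \ref{lemY}(ii) in one direction and Lemma \ref{lemY}(iii), with $P\equiv1$, in the other.
\end{proof}

\begin{defi}
The \emph{defect} of the technology is the least $\delta\ge0$ such that
\begin{equation}\label{defect}
\ip{\rho_1-\rho_2}{S\rho_1-S\rho_2}\ge-\delta|\rho_1-\rho_2|^2\qquad\text{for all }\rho_1,\rho_2\in H_+ .
\end{equation}
\end{defi}

The defect is finite by \eqref{Slip}, and $\delta=0$ means that $S$ is monotone on $H_+$.

\begin{theo}\label{stab}
Let Assumptions \ref{ass} hold and let $\Lambda>0$.
\begin{enumerate}
\item[(i)] If $\delta\Lambda<1$, there are $M,\gamma>0$ such that every $F\in\cF$ with $[F']\le\Lambda$ satisfies
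\begin{equation}\label{contr}
|\Phi_tx_1-\Phi_tx_2|\le Me^{-\gamma t}|x_1-x_2|,\qquad x_1,x_2\in X,\ t\ge0 .
\end{equation}
Each such $F$ has a unique equilibrium point, which is globally exponentially stable.
\item[(ii)] If $\delta\Lambda>1$, some $F\in\cF$ with $[F']\le\Lambda$ has two distinct equilibrium points.
\end{enumerate}
\end{theo}

\begin{proof}
(i) For $T\le\infty$ let $y_i$ be optimal from $x_i$ for the revenue $\chi_TF$. Set $\rho_i=\chi_TF'(y_i)$, so that $y_i=Y(x_i,\rho_i)$. Write $\Delta y=y_1-y_2$, and similarly $\Delta\rho$ and $\Delta x$. The constants below depend only on the technology and on $\Lambda$. A concave function with $\Lambda$-Lipschitz gradient satisfies the Baillon--Haddad inequality \cite{BH}, which here reads
\begin{equation}\label{BH}
|\Delta\rho(t)|^2\le-\Lambda\ip{\Delta\rho(t)}{\Delta y(t)} .
\end{equation}

\emph{Step 1: a discounted estimate.} Let $z=Y(x_1,\rho_2)-Y(x_2,\rho_2)$. Parts (iv) and (i) of Lemma \ref{lemY} give $|z(t)|\le|\Delta x|$ and $(\Delta\rho,\Delta y-z)\ge0$. By \eqref{BH}, $\|\Delta\rho\|^2\le-\Lambda(\Delta\rho,z)$. Using Lemma \ref{lemY}(i) once more,
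\begin{equation}\label{disc}
\|\Delta\rho\|\le C|\Delta x|,\qquad |\Delta y(t)|\le Ce^{\lambda t/2}|\Delta x| .
\end{equation}

\emph{Step 2: an undiscounted estimate.} Let $T<\infty$, so that $I=\int_0^\infty|\Delta\rho(t)|^2dt$ is finite. Integrate \eqref{BH} without discount, and decompose the region $t>s$ into vintages. By Lemma \ref{lemY}(ii),
\[
\frac I\Lambda\le-\iint_{0<t<s<\bs}\Delta\rho\,\Delta y\,ds\,dt-\int_0^\infty\ip{\rho_1^\tau-\rho_2^\tau}{S\rho_1^\tau-S\rho_2^\tau}\,d\tau .
\]
The first term is at most $C|\Delta x|^2$ by \eqref{disc}. The second is at most $\delta I$ by \eqref{defect}, since $\rho_i^\tau\in H_+$. As $\delta\Lambda<1$, we obtain $I\le C|\Delta x|^2$. The same decomposition and \eqref{Slip} now give
\begin{equation}\label{L2}
\int_0^\infty|\Delta y(t)|^2dt\le C|\Delta x|^2+\int_0^\infty|S\rho_1^\tau-S\rho_2^\tau|^2d\tau\le C|\Delta x|^2 .
\end{equation}

\emph{Step 3: removal of the truncation.} Let $y_T$ and $y$ be optimal from the same point for $\chi_TF$ and for $F$. By Lemma \ref{lemY}(i) and concavity,
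\begin{align*}
\|y_T-y\|^2&\le C\big(\chi_TF'(y_T)-F'(y),\,y_T-y\big)\\
&\le C\|(1-\chi_T)F'(y)\|\,\|y_T-y\| .
\end{align*}
Thus $y_T\to y$ in $\cH$, and by Fatou's lemma \eqref{L2} holds for $T=\infty$.

\emph{Step 4: exponential decay.} Let $T=\infty$. The semigroup property and \eqref{disc} give $|\Delta y(t)|^2\le C|\Delta y(t')|^2$ for $0\le t-t'\le1$. Integrating in $t'$ and using \eqref{L2}, we see that the maps $\Phi_t$ are Lipschitz uniformly in $t$. Consequently
\[
t|\Delta y(t)|^2\le C\int_0^t|\Delta y(t')|^2dt'\le C|\Delta x|^2 .
\]
So $[\Phi_{t_0}]\le1/2$ for some $t_0$, and \eqref{contr} follows. The contraction $\Phi_{t_0}$ has a unique fixed point in $X$. Every $\Phi_t$ commutes with $\Phi_{t_0}$ and therefore fixes that point.

(ii) There are $\rho_1,\rho_2\in H_+$ such that $f=\rho_1-\rho_2$ and $x_i=S\rho_i$ satisfy
\[
h:=\ip{f}{x_2}-\ip{f}{x_1}>|f|^2/\Lambda .
\]
Let $G'$ be equal to $1$ up to $\ip{f}{x_1}$, equal to $0$ from $\ip{f}{x_2}$ on, and affine in between. Put $F(x)=\ip{\rho_2}{x}+G(\ip{f}{x})$. This function is concave, $F'$ takes values in the segment $[\rho_2,\rho_1]\subset H_+$, and $[F']=|f|^2/h<\Lambda$. Since $F'(x_i)=\rho_i$, Lemma \ref{eq} shows that $x_1\ne x_2$ are equilibrium points.
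\end{proof}

\section{Optimal cycles}
The revenue in Theorem \ref{stab}(ii) involves two outputs. With a single output the free problem always has exactly one equilibrium point, because $\eta\mapsto\ip{\alpha}{S(\eta\alpha)}$ is nondecreasing by \eqref{Sfree}. In that class a positive defect produces cycles instead.

\begin{theo}\label{cycle}
Let Assumptions \ref{ass} hold and let $\delta>0$. For every sufficiently large $\omega$ there is $F\in\cF_1$ with an optimal cycle of period $2\pi/\omega$.
\end{theo}

The proof begins by linearizing $S$, which need not be smooth. We use the following extension of Rademacher's theorem (see \cite{Ph} and \cite[Chapter 6]{BL}): a Lipschitz map from a separable Banach space to a Hilbert space is G\^ateaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure, whatever its mean.

Let $E$ be the space of functions $(\bs-s)\psi(s)$ with $\psi\in C^1([0,\bs])$, normed by $|\psi|_{C^1}$. Let $E_+$ be the open convex subset on which $\min\psi>0$. Then $E\subset V$, $E$ is dense in $H$, and $E_+$ is dense in $H_+$.

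\begin{lemma}\label{lemL}
If $\delta>0$, the map $S:E\to H$ has at some $\bar\rho\in E_+$ a G\^ateaux derivative $L$ with the following properties. It extends to a compact operator on $H$, it satisfies $\ip{f}{Lf}<0$ for some $f$, and $L\ne L^*$.
\end{lemma}

\begin{proof}
By density and continuity there is $f\in E$ for which the open set
\[
O=\{\rho\in E_+:\ \rho+f\in E_+,\ \ip{f}{S(\rho+f)-S\rho}<0\}
\]
is not empty. Fix a nondegenerate Gaussian measure on $E$. It charges $O$ and vanishes on every translate of the exceptional set for $S$. By Fubini's theorem there is $\rho\in O$ such that $S$ is G\^ateaux differentiable at $\rho+tf$ for a.e.\ $t\in[0,1]$. The Lipschitz function $t\mapsto\ip{f}{S(\rho+tf)}$ has negative derivative on a subset of $[0,1]$ of positive measure. This yields $\bar\rho$ with $\ip{f}{Lf}<0$. By \eqref{Slip}, $L$ extends to a bounded map from $H$ to $H^1$, so it is compact on $H$.

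The restriction of $\Pi$ to any plane of $E$ through $\bar\rho$ is twice differentiable at $\bar\rho$. By the symmetry of second derivatives and Lemma \ref{lemS}, $WL$ is self-adjoint. Suppose that $L=L^*$. Then $WL=LW$. Being compact, self-adjoint and nonzero, $L$ has a nontrivial finite dimensional eigenspace, which $W$ leaves invariant. Hence $W$ has an eigenvector. This is impossible, because $e^{-\lambda s}$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cycle}]
We prescribe a periodic output price and compute the output that it calls forth. We then adjust the data until the price is a decreasing affine function of that output.

\emph{Step 1: choice of the profiles.} The conditions $\ip{f}{Lf}<0$ and $Lf\ne L^*f$ define a nonempty open subset of $H$. Take $f\in E$ in it, and then a small $g\in E$ such that
\begin{equation}\label{fg}
\ip{f}{Lg}-\ip{g}{Lf}>0,\qquad \ip{f}{Lf}+|\ip{g}{Lg}|<0 .
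\end{equation}
For $\kappa\in[-1,1]$ and $\e>0$ put
\begin{gather*}
e_\kappa(\theta)=f\cos\theta+\kappa g\sin\theta,\qquad x_\kappa(\theta)=S\big(\bar\rho+\e^2e_\kappa(\theta)\big),\\
a_\kappa=\frac\e\pi\int_0^{2\pi}\ip{e_\kappa}{x_\kappa}\,d\theta,\qquad
b_\kappa=-\frac\e\pi\int_0^{2\pi}\ip{\partial_\theta e_\kappa}{x_\kappa}\,d\theta .
\end{gather*}
The map $S$ is Lipschitz and the directions $e_\kappa(\theta)$ form a compact set. Hence $x_\kappa=S\bar\rho+\e^2Le_\kappa+o(\e^2)$ uniformly, and
\begin{align*}
a_\kappa&=\e^3\big(\ip{f}{Lf}+\kappa^2\ip{g}{Lg}\big)+o(\e^3),\\
b_\kappa&=\e^3\kappa\big(\ip{f}{Lg}-\ip{g}{Lf}\big)+o(\e^3).
\end{align*}
Fix $\e<1/2$ so small that
\begin{equation}\label{signs}
\max_\kappa a_\kappa<0,\qquad b_{-1}<0<b_1,
\end{equation}
and that, for all $\kappa$ and $\omega$, the productivity
\[
\alpha(s)=\bar\rho(s)+2\e\big(f(s)\cos\omega s-\kappa g(s)\sin\omega s\big)
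\]
belongs to $E_+$.

\emph{Step 2: response to a periodic price.} Let $Z$ be the set of continuous $2\pi$-periodic functions $\xi$ with $|\xi|_\infty\le1$ whose Fourier coefficients of orders $0,\pm1$ vanish. For $(\kappa,\xi)\in[-1,1]\times Z$ set
\[
\zeta(\theta)=\cos\theta+\xi(\theta),\qquad P(t)=1+\e\zeta(\omega t).
\]
Under the rent $P(t)\alpha(s)$, the vintage born at time $\theta/\omega$ faces the profile
\[
\rho_\theta(s)=\alpha(s)\big(1+\e\zeta(\theta+\omega s)\big).
\]
The trajectory $y$ of Lemma \ref{lemY}(iii) has period $2\pi/\omega$. Its output is $\ip{\alpha}{y(t)}=Q(\omega t)$, where
\[
Q(\theta)=\int_0^\bs\alpha(s)\,(S\rho_{\theta-\omega s})(s)\,ds .
\]
We compute the limit of $Q$ as $\omega\to\infty$. Expanding the product,
\[
\rho_\theta-\bar\rho-\e^2e_\kappa(\theta)=\bar\rho\,k_1(\omega s)+f\,k_2(\omega s)-\kappa g\,k_3(\omega s),
\]
where $k_1(\varphi)=\e\zeta(\theta+\varphi)$ and
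\[
k_2=2\e(1+k_1)\cos\varphi-\e^2\cos\theta,\qquad
k_3=2\e(1+k_1)\sin\varphi+\e^2\sin\theta .
\]
The $k_j$ are uniformly bounded and $2\pi$-periodic in $\varphi$, and they have mean zero because $\xi\in Z$. Since $\bar\rho,f,g\in C^1$, an integration by parts shows that $\cB$ maps the right side to a function of supremum norm $O(1/\omega)$. By \eqref{Slip},
\[
|S\rho_\theta-x_\kappa(\theta)|_\infty\le C/\omega\qquad\text{uniformly in }\theta,\kappa,\xi .
\]
Up to $O(1/\omega)$, therefore, $Q(\theta)$ is the integral in $s$ of
\[
\big(\bar\rho+2\e e_\kappa(-\varphi)\big)(s)\;x_\kappa(\theta-\varphi)(s)
\]
evaluated at $\varphi=\omega s$. This expression does not involve $\xi$. It is uniformly continuous in $(s,\varphi,\theta,\kappa)$ and periodic in $\varphi$, so in the limit it may be replaced by its mean in $\varphi$. Substitute $\psi=\theta-\varphi$ and use
\[
e_\kappa(\psi-\theta)=e_\kappa(\psi)\cos\theta-\partial_\psi e_\kappa(\psi)\sin\theta .
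\]
We obtain, uniformly in $\theta,\kappa,\xi$,
\begin{equation}\label{limit}
Q(\theta)\longrightarrow\frac1{2\pi}\int_0^{2\pi}\ip{\bar\rho}{x_\kappa(\psi)}\,d\psi+a_\kappa\cos\theta+b_\kappa\sin\theta .
\end{equation}

\emph{Step 3: a fixed point.} Write
\[
Q=Q^0+a\cos\theta+b\sin\theta+Q^\sharp,
\]
where $Q^\sharp$ has no harmonics of orders $0,\pm1$. Each term depends continuously on $(\kappa,\xi)$. By \eqref{signs} and \eqref{limit} there is $a_*>0$ such that, for all large $\omega$,
\[
a\le-a_*,\qquad |Q^\sharp|_\infty\le a_*,\qquad b(-1,\xi)<0<b(1,\xi).
\]
Fix such an $\omega$, and let $\mathrm{pr}$ be the projection of $\R$ on $[-1,1]$. Then
\[
(\kappa,\xi)\longmapsto\big(\mathrm{pr}(\kappa-b),\ Q^\sharp/a\big)
\]
maps the closed convex set $[-1,1]\times Z$ continuously into itself.

The image is relatively compact. Indeed, a primitive of $\zeta$ is $2$-Lipschitz, so an integration by parts gives $|\cB(\rho_\theta-\rho_{\theta'})|_\infty\le C|\theta-\theta'|$, with $C$ independent of $(\kappa,\xi)$. By \eqref{Slip} the functions $Q$, and hence $Q^\sharp/a$, have a common Lipschitz constant.

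Schauder's theorem provides a fixed point. The signs of $b$ exclude $\kappa=\pm1$, so $b=0$. Moreover $Q^\sharp=a\xi$. Thus $Q=Q^0+a\zeta$, with $a<0$.

\emph{Step 4: the revenue.} Let $R'(z)$ be the projection of $1+\e(z-Q^0)/a$ on the interval $[1-2\e,1+2\e]$. Then $F=R(\ip{\alpha}{\cdot})$ belongs to $\cF_1$, and $F'(y(t))=P(t)\alpha$. By Lemma \ref{lemY}(iii) and \eqref{opt}, $y$ is optimal. It is not constant, since its output is not.
\end{proof}

We can now answer the question of the Introduction.

\begin{theo}\label{main}
Let Assumptions \ref{ass} hold, for either the free or the constrained problem. The following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is monotone on $H_+$, that is, $\delta=0$;
\item[(b)] every $F\in\cF$ has at most one equilibrium point;
\item[(c)] every $F\in\cF$ has a globally exponentially stable equilibrium point;
\item[(d)] no $F\in\cF_1$ has an optimal cycle.
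\end{enumerate}
\end{theo}

\begin{proof}
Theorem \ref{stab}(i) shows that (a) implies (c), and (c) clearly implies (b) and (d). If (a) fails, then (b) fails by Theorem \ref{stab}(ii) and (d) fails by Theorem \ref{cycle}.
\end{proof}

\begin{rem}\label{finite}
Without age structure, uniqueness for all concave revenues does not imply stability. In $\mathbb C^2$, seen as $\R^4$, take $\lambda=1$, the cost $|u|^2/2$ and
\[
y'=(i\omega-K)y+u,\qquad K=\begin{pmatrix}1&5\\0&1\end{pmatrix}.
\]
The optimality conditions are $u=p$ and $p'=(1+i\omega+K^{\top})p-F'(y)$. For concave $F$, the difference $z$ of two equilibrium points therefore satisfies
\[
\mathrm{Re}\,\ip{(K-i\omega)z}{(1+K-i\omega)z}\le0 .
\]
If $\omega$ is large this forces $z=0$. Yet for $F(y)=-\frac12|2y_1+7y_2|^2$, the pair $y=e^{i\omega t}(-4,1)$, $p=e^{i\omega t}(1,1)$ is a bounded solution of the optimality conditions, hence an optimal cycle.
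\end{rem}

\section{Explicit formulae for the critical lifetime}\label{explicit}
Let $\beta=(\beta_0,\beta_1(\cdot))$ be positive, Borel, bounded and bounded away from zero. Let $q\in U$ and $0<\nu\le1$. We consider the costs determined by $c(s,0)=0$ and by the inverse marginal cost
\begin{equation}\label{power}
\phi(s,p)=\frac1{2\beta(s)}\int_{q(s)}^p(1+z^+)^{\nu-1}dz .
\end{equation}
They satisfy Assumptions \ref{ass}. For $\nu=1$ they are the linear-quadratic costs $\beta(s)u^2+q(s)u$ of \cite[Section 5]{Fa}. For $\nu<1$ they grow like $u^{1+1/\nu}$ as $u\to+\infty$.

\begin{theo}\label{ric}
Assume \eqref{power}, and let $r$ solve
\begin{equation}\label{Ric}
r'=\big(\mu+\nu(\lambda+\mu)\big)r-\frac{r^2}{\beta_1(s)}-\frac{\lambda^2}4\beta_1(s),\qquad r(0)=\beta_0 .
\end{equation}
In both the free and the constrained problem, the properties of Theorem \ref{main} hold if and only if $r$ has no zero in $[0,\bs[$.
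\end{theo}

\begin{proof}
The solution $r$ is bounded as long as it is positive, so it cannot blow up before it vanishes. Let $S_0$ be the free supply map. For $\rho\in H_+$ put $p=\cB\rho\ge0$ and $w=(1+p)^{1-\nu}$. By \eqref{Sfree}, the derivative of $S_0$ at $\rho$ is
\[
L_\rho f=\cA\Big(\frac{\cB f}{2\beta w}\Big).
\]
For $x\in H^1$ and $s_1\le\bs$ define
\[
\cE_{s_1}(x)=\beta_0w(0)x(0)^2+\int_0^{s_1}\beta_1w\,(x'+\mu x)\big(x'+(\lambda+\mu)x\big)\,ds .
\]
Let $x=L_\rho f$ and $h=\cB f$. Then $f=(\lambda+\mu)h-h'$ and $h(\bs)=0$. Also $h(0)=2\beta_0w(0)x(0)$, and $h=2\beta_1w(x'+\mu x)$ a.e. An integration by parts gives
\begin{equation}\label{form}
\ip{f}{L_\rho f}=2\cE_\bs(L_\rho f).
\end{equation}
Next, $w'/w=(1-\nu)\big((\lambda+\mu)p-\rho\big)/(1+p)$. Subtract $(wrx^2)'$ from the integrand of $\cE_{s_1}$ and complete the square by means of \eqref{Ric}. If $r$ exists on $[0,s_1]$, we find for every $x\in H^1$
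\begin{equation}\label{square}
\begin{split}
\cE_{s_1}(x)=(wrx^2)(s_1)&+\int_0^{s_1}\beta_1w\Big[x'+\Big(\mu+\frac\lambda2-\frac r{\beta_1}\Big)x\Big]^2ds\\
&+(1-\nu)\int_0^{s_1}wr\,\frac{\lambda+\mu+\rho}{1+p}\,x^2\,ds .
\end{split}
\end{equation}

\emph{Sufficiency.} If $r$ has no zero in $[0,\bs[$, then $r\ge0$ on $[0,\bs]$. By \eqref{form} and \eqref{square}, $\ip{f}{L_\rho f}\ge0$ for all $\rho\in H_+$ and $f\in H$. Integrating along segments, we conclude that $S_0$ is monotone on $H_+$.

Now let $S$ be the constrained supply map, and let $\rho\in H_+$. Let $u_n$ maximize over $U$ the penalized profit
\[
J(\rho,u)-\frac n2\int_0^\bs e^{-\lambda s}\big((\cA u)^-\big)^2ds,
\]
and put $x_n=\cA u_n$. Linearizing the penalty gives $x_n=S_0(\rho+nx_n^-)$. The penalized maximum is at least $\Pi(\rho)$, so $u_n$ is bounded and $x_n^-\to0$ in $H$. Every weak limit point of $u_n$ is then feasible, and it is optimal by weak upper semicontinuity. As $\cA:U\to H$ is compact, $x_n\to S\rho$. If $\tilde x_n$ is built in the same way from $\tilde\rho\in H_+$, the monotonicity of $S_0$ yields
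\[
\ip{\rho-\tilde\rho}{x_n-\tilde x_n}\ge-n\ip{x_n^--\tilde x_n^-}{x_n-\tilde x_n}\ge0 .
\]
Letting $n\to\infty$ shows that $S$ is monotone on $H_+$.

\emph{Necessity.} Suppose that $r$ vanishes before $\bs$. Near a zero of $r$, the right side of \eqref{Ric} is negative and bounded away from zero. So $r$ exists up to some $s_1<\bs$ with $r(s_1)<0$. Define $x$ by $x(0)=1$, by the vanishing of the square bracket in \eqref{square} on $[0,s_1]$, and by $x'+\mu x=0$ on $[s_1,\bs]$. In particular $x(s_1)\neq0$.

Take $\rho=1+N\mathbf 1_{]s_1,\bs[}$ with $N\ge1$. On $[0,s_1]$ the function $p$ lies between two positive multiples of $N$. Hence, for large $N$,
\[
\cE_\bs(x)=\cE_{s_1}(x)=w(s_1)\big[r(s_1)x(s_1)^2+O(1/N)\big]<0 .
\]
For large $N$ we also have $\min S_0\rho>0$, since $\phi(0,p(0))\to\infty$ and $\phi(s,p)\ge\phi(s,0)$. Fix such an $N$.

The set $\cB L^\infty$ consists of the Lipschitz functions vanishing at $\bs$, and is dense in $U$. Therefore $L_\rho L^\infty$ is dense in $H^1$, and \eqref{form} gives a bounded $f$ with $\ip{f}{L_\rho f}<0$. For small $t>0$ we have $\rho+tf\in H_+$ and
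\[
\ip{f}{S_0(\rho+tf)-S_0\rho}<0 .
\]
Both supplies in this inequality are positive functions, so they are also the constrained supplies. Thus $\delta>0$ in both problems.
\end{proof}

\begin{cor}\label{life}
Assume \eqref{power} with $\beta_1$ constant. The properties of Theorem \ref{main} hold if and only if
\[
\bs\le s^*:=\int_0^{\beta_0/\beta_1}\frac{dz}{z^2-\big(\mu+\nu(\lambda+\mu)\big)z+\lambda^2/4},
\]
where $s^*=+\infty$ if the denominator vanishes in $[0,\beta_0/\beta_1]$. In particular:
\begin{enumerate}
\item[(i)] for $\nu=1$, $s^*=+\infty$ if and only if $2\beta_0\ge\beta_1\big(\sqrt{\lambda+\mu}-\sqrt\mu\big)^2$;
\item[(ii)] for $\nu=1$, $\mu=0$ and $2\beta_0<\lambda\beta_1$, one has $s^*=\dfrac{4\beta_0}{\lambda(\lambda\beta_1-2\beta_0)}$;
\item[(iii)] if $\mu+\nu(\lambda+\mu)<\lambda$, then $s^*$ is bounded independently of $\beta_0$ and $\beta_1$.
\end{enumerate}
\end{cor}

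\begin{proof}
The function $z=r/\beta_1$ solves an autonomous equation whose right side is minus the denominator above, and $s^*$ is the time it takes to reach $0$. For $\nu=1$ the smaller root of the denominator is $\frac12(\sqrt{\lambda+\mu}-\sqrt\mu)^2$. In (ii) the denominator is $(z-\lambda/2)^2$. In (iii) it has no real root, so its reciprocal is integrable on $[0,\infty[$.
\end{proof}

\begin{rem}
For $\nu=1$ the free supply map is affine: $S\rho=L\rho+w_2$, and $w_1=L\alpha$ in the notation of \cite{Fa}. Hence $\delta=0$ means precisely that \eqref{c1} holds for all $\alpha\in V$. In that case the proof of Theorem \ref{ric} shows that both supply maps are monotone on the whole of $H$. The sign of $F'$ entered Theorem \ref{stab}(i) only through \eqref{defect}, so stability extends to all concave $F$ with Lipschitz gradient. This covers the quadratic revenue of \cite[Lemma 5.3]{Fa}, in addition to the logarithmic and power ones. For instance, if $\lambda=0.1$, $\mu=0.2$ and $\beta_1\le197\beta_0$ is constant, the equilibrium point for each of these revenues is globally exponentially stable, for all $\alpha$ and all finite $\bs$.
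\end{rem}

Beyond the critical lifetime, Theorem \ref{stab}(i) still gives stability for a single output when $[R']\,|\alpha|^2<1/\delta$. For linear-quadratic costs this bound is optimal up to a factor of four.

\begin{prop}
Consider the free problem with the costs \eqref{power}, $\nu=1$ and $\delta>0$. For each $\Lambda>4/\delta$, some $F\in\cF_1$ with $[R']\,|\alpha|^2<\Lambda$ has an optimal cycle.
\end{prop}

\begin{proof}
Here $-\delta=\inf_{|f|=1}\ip{f}{Lf}$, and $L\ne L^*$ by Lemma \ref{lemL}. So \eqref{fg} can be met with $f,g\in E$, $|f|=1$, $\ip{f}{Lf}$ close to $-\delta$ and $g$ small. For small $\eta>0$ and $\kappa\in[-1,1]$ put
\[
\alpha(s)=\big(f(s)\cos\omega s-\kappa g(s)\sin\omega s\big)^++\eta(\bs-s),\qquad h(s)=\alpha(s)e^{i\omega s}.
\]
For the price $P(t)=1+\frac12\cos\omega t$, the trajectory of Lemma \ref{lemY}(iii) has output
\[
Q^0+\tfrac12\mathrm{Re}\big(\Gamma e^{i\omega t}\big),\qquad Q^0=\ip{\alpha}{S\alpha},\quad \Gamma=\int_0^\bs\overline{h}\,Lh\,ds .
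\]
Let $\omega\to\infty$. From $z^+=(z+|z|)/2$ we get $h\rightharpoonup(f-i\kappa g)/4$. Since $L$ is compact,
\[
16\,\Gamma\longrightarrow\ip{f}{Lf}+\kappa^2\ip{g}{Lg}-i\kappa\big(\ip{f}{Lg}-\ip{g}{Lf}\big).
\]
Similarly $|\alpha|^2\to\frac14(1+\kappa^2|g|^2)+O(\eta)$. Both limits are uniform in $\kappa$, because $\alpha$ is Lipschitz in $\kappa$ uniformly in $\omega$. For large $\omega$, the intermediate value theorem gives a $\kappa$ for which $\Gamma$ is real and negative. Let $R'(z)$ be the projection of $1+(z-Q^0)/\Gamma$ on $[\frac12,\frac32]$. As in Step 4 of Theorem \ref{cycle}, the trajectory is an optimal cycle. Finally, $[R']\,|\alpha|^2=|\alpha|^2/|\Gamma|$ can be made as close to $4/\delta$ as we wish.
\end{proof}

We end with irreversible investment. The next statement includes the model in which used machines cannot be traded at all, that is, $c(s,u)=+\infty$ for $s>0$ and $u\ne0$.

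\begin{prop}
In addition to Assumptions \ref{ass}, suppose that $c(s,u)=+\infty$ for $u<0$, that $c_0(u)<\infty$ for some $u>0$, and that $q\ge q_*>0$ on $[0,s_0]$ for some $s_0\in\,]0,\bs]$. Then $\delta>0$. Consequently some $F\in\cF_1$ has an optimal cycle, however small $\bs$ and $\lambda$ are.
\end{prop}

\begin{proof}
Since $\phi\ge0$, formula \eqref{Sfree} holds in both the free and the constrained problem. We have $\phi(s,p)=0$ for $s\le s_0$ and $p\le q_*$, while $\phi(0,p)>0$ for large $p$. Hence there are $p_1>p_2\ge q_*$ with
\[
\phi(0,p_1)>\phi(0,p_2),\qquad p_1-p_2<q_*e^{-\mu s_0}(1-e^{-\lambda s_0}).
\]
Consider the nonnegative rents
\[
\rho_{1,n}=np_1\mathbf 1_{]0,1/n[},\qquad
\rho_{2,n}=n\big(p_2-q_*e^{-(\lambda+\mu)s_0}\big)\mathbf 1_{]0,1/n[}+nq_*\mathbf 1_{]s_0-1/n,s_0[} .
\]
The functions $\cB\rho_{i,n}$ are uniformly bounded. They converge to $p_i$ at $s=0$, and to a number in $[0,q_*]$ at each $s\in\,]0,s_0[$. By dominated convergence, $S\rho_{i,n}\to e^{-\mu s}\phi(0,p_i)$ uniformly on $[0,s_0]$. Therefore $\ip{\rho_{1,n}-\rho_{2,n}}{S\rho_{1,n}-S\rho_{2,n}}$ tends to
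\[
\big(\phi(0,p_1)-\phi(0,p_2)\big)\Big(p_1-p_2-q_*e^{-\mu s_0}(1-e^{-\lambda s_0})\Big)<0 .
\]
So $\delta>0$, and Theorem \ref{cycle} applies.
\end{proof}

\end{document}
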